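# Pairs Suffice: Generating Attributed Hyperlinks from Black-Box Latent Models of Bounded Lift

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent space generators for hypergraphs embed the observed hyperlinks, learn the law of the embeddings, and decode. Their theory relies on a low-dimensional latent space and a decoder of known form. We drop both assumptions. A hyperlink has between $2$ and $s$ of the $n$ nodes. Given an arbitrary latent variable, these are independent draws from one distribution, conditioned to be distinct. We require that no node be too popular, and that no latent value raise the probability of a node by more than a factor $\kappa$, the *lift*.

We first fix $s$ and $\kappa$ and allow attributes of any type, under a compressibility condition that covers the ReLaSH model with bounded embeddings. We show that node codes of bounded length, computed in polynomial time from $O(n)$ node pairs, are nearly sufficient. With a conditional decoder, the total variation error of the generated records equals that of any latent generator, up to any fixed tolerance.

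We then take $\kappa=n^\beta$ with $0<\beta<1$, fixed $s$, finitely many attribute values, and degrees at most twice the average. The minimax sample complexity is $n^{1+(s-1)\beta+o(1)}$. For $\beta<1/(6s+1)$, a polynomial-time generator succeeds with $n^{1+2(s-1)\beta+o(1)}$ records, and we prove a matching lower bound for low-degree polynomial estimators of hyperlink probabilities. For $\beta<1/2$, polynomial time suffices to beat the exponent $s$ required by memorization. For $\beta\ge1/2$, low-degree estimators cannot beat it.

## 1 Introduction

A hypergraph records which entities occur together, such as the diagnoses of a patient or the ingredients of a recipe. Each hyperlink may also carry attributes, such as age or nutritional content. Hyperlinks are typically tiny compared with the node set. In the medical hypergraph studied by Wu et al. (2025), there are 6,985 nodes and the median hyperlink has 9. The number of possible hyperlinks therefore far exceeds any sample, and a generator must assign the right probabilities to combinations it has never seen.

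Ma et al. (2026) proposed ReLaSH for this task, building on Wu et al. (2024; 2025). It fits a logistic-linear embedding model, trains a distribution-free generator on the estimated embeddings, and decodes through the fitted likelihood. They argue that the likelihood model reduces generation to a low-dimensional problem, and they contrast it with black-box architectures. Their Lemma 1 proves this reduction when the true embeddings are given. With estimated embeddings, their error decomposition contains a term that is left unbounded, and their sparsity assumption forces the mean hyperlink size to grow. Related models use intensities (Hong et al., 2026) or hyperlink random effects (Li et al., 2026).

This leaves a basic question. Suppose the data come from a black box, with a latent space of any dimension and a decoder of unknown form. Is a low-dimensional embedding still enough, and how many records does generation require?

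The closest results outside this literature impose a rank or a number of components. Li et al. (2015) learn mixtures of discrete distributions whose mixing law lies in a subspace of bounded dimension, from long enough snapshots. For Gaussian mixtures with a fixed number of components, Doss et al. (2023) determine the optimal rate and He & Cheng (2026) attain it in polynomial time. Liu & Li (2022) and Diakonikolas & Kane (2024) learn finite mixtures through implicitly represented moment tensors. For general low-rank tensors of order $s$, efficient completion methods use about $n^{s/2}$ observations, and there is evidence that this is necessary (Barak & Moitra, 2016; Montanari & Sun, 2018). Side information can reduce this to nearly $n$ (Yu & Xi, 2022). In our setting the rank is unbounded and there is no side information.

Our contributions are as follows.

1. **Methodologically**, we give an embedding and a decoder for which the reduction to the latent space holds with estimated embeddings and without a correct likelihood (Theorem 1). It requires bounded lift, no very popular node, and a compressibility condition. The embedding uses only one pair of nodes from each hyperlink.

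2. **Statistically**, we show that for a fixed finite attribute set the sample complexity is $n\kappa^{s-1}$, up to factors polynomial in $s$ and $\log n$ (Theorem 2). The latent dimension plays no role.

3. **Computationally**, for a fixed finite attribute set, we give a polynomial-time generator that uses about $n\kappa^{2s-2}$ records when $\kappa^s$ is at most a small power of $n$ and no node is too popular (Theorem 3). We prove a matching low-degree lower bound (Theorem 4). We also locate at $\kappa=\sqrt n$ the point where the low-degree bound reaches the cost of memorization.

Our tools have several sources. The embedding is a weak regularity construction (Frieze & Kannan, 1999; Alon & Naor, 2006), with sampling error controlled as in Guédon & Vershynin (2016). The decoder resamples given an approximately sufficient statistic, in the spirit of Barber & Janson (2022). The efficient generators adapt the iterated projections of Liu & Li (2022) and Diakonikolas & Kane (2024), and tensor unfolding. The statistical upper bound uses Maurey's sampling argument (Pisier, 1981). The low-degree bound uses the cumulant method of Schramm & Wein (2022), which Luo & Gao (2024) applied to graphons.

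Section 2 describes the model and two generators. Section 3 states the theorems, Section 4 works out two examples, and Section 5 concludes. All proofs are in the appendix.

## 2 Generating Hyperlinks without a Likelihood Model

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, and $C$ denotes an absolute constant that may change between lines. The Euclidean norm of a vector or tensor is $\|\cdot\|$, and $\|\cdot\|_1$ is the sum of the absolute entries. For a matrix $A$, we write $\|A\|_2$ and $\|A\|_F$ for the spectral and Frobenius norms, and
$$\|A\|_\square=\max\{f^\top Ag: f,g \text{ are sign vectors}\}.$$
Total variation distance is $d_{\rm TV}$.

A *generator* maps $m$ independent records to a law $\hat P$. It runs in polynomial time if both training and sampling from $\hat P$ do. We count eigendecompositions and semidefinite programs as polynomial-time operations.

### 2.2 Setup

Let $(\lambda,S,X)$ have any joint law. Here $\lambda$ is a probability vector on $[n]$, the size $S$ lies in $\{2,\dots,s\}$, and the attribute $X$ lies in a standard Borel space $\mathcal X$. Given $(\lambda,S,X)$, draw $v_1,\dots,v_S$ independently from $\lambda$, conditioned on their being distinct. The hyperlink is $\{v_1,\dots,v_S\}$.

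The record is $Y=(S,v_1,\dots,v_S,X)$, and its law is $P$. An observed set is put in this form by ordering it at random. Upper bounds on $d_{\rm TV}$ for lists imply the same bounds for sets.

Every decoder that includes nodes independently with probabilities in $(0,1)$ has this form, after conditioning on the size range. The vector $\lambda$ is then the normalized vector of odds. Uniform hypergraphs are also included.

**Assumption 1** (Bounded lift). *With $\mu=\mathbb E\lambda$, we have $\lambda_i\le\kappa\mu_i$ almost surely for every $i$, and*
$$\zeta:=s^2\kappa\max_i\mu_i\le1 .$$

The generators know $s$ and $\kappa$. They do not know $\mu$ or the law of $\lambda$. When $\mathcal X$ is finite, we call a value $c=(t,x)$ of $(S,X)$ a *stratum*, and we write $J=(s-1)|\mathcal X|$ for the number of strata.

### 2.3 A Pairwise Embedding and its Conditional Decoder

**Embedding the nodes.** Fix $\delta\in(0,1]$. Let $\hat\pi$ be the symmetrized empirical law of $(v_1,v_2)$, viewed as a matrix, and let $\hat\mu$ be its marginal. Each node $i$ has a binary code $z_i$, initially empty. Nodes with equal codes form a *cell*. Let $K$ be the stochastic matrix whose $i$th row is $\hat\mu$ conditioned on the cell of $i$, or uniform on that cell if it has no mass. Repeat the following at most $\lfloor\kappa/\delta\rfloor$ times.

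1. Form $\Delta=(I-K)^\top\hat\pi(I-K)$.
2. Find sign vectors $f,g$ with $f^\top\Delta g\ge\|\Delta\|_\square/C$, using Fact 1 in Appendix A.
3. If $f^\top\Delta g\le13\delta$, stop. Otherwise append $(f_i,g_i)$ to each $z_i$ and update $K$.

The codes have length $k\le2\kappa/\delta$.

**Reconstructing the latent space.** The embedded record is $(S,z_{v_1},\dots,z_{v_S},X)$. Let $P_z$ be its law for a new record, given the codes. Any generator may be used to produce a law $G$ on embedded records whose codes belong to $\{z_1,\dots,z_n\}$.

**Decoding.** Draw an embedded record from $G$. Independently replace each code by a node from its cell, drawn from the corresponding row of $K$. Call the resulting law $\mathrm{Dec}(G)$.

### 2.4 Moment-Based Latent Space Reconstruction

The number of cells can be exponential in $\kappa/\delta$. For finite $\mathcal X$, the following generator avoids this cost. Fix $\varepsilon\in(0,1)$ and put
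$$R=\lceil Js\kappa^s/\varepsilon^2\rceil,\qquad \bar\kappa=\kappa(1-1/s)^{-3},\qquad H=\bar\kappa^s\le64\kappa^s. \tag{1}$$
Split the sample into three parts of size $\lfloor m/3\rfloor$.

**Embedding the nodes.** Let $\hat\mu$ now be the empirical law of $v_1$ in the first part. With $e_i$ the $i$th basis vector, set
$$\nu_i=\Big(1-\frac1s\Big)\hat\mu_i+\frac1{sn},\qquad \xi(i)=\frac{e_i}{\sqrt{\nu_i}},\qquad \xi(i_1,\dots,i_j)=\xi(i_1)\otimes\dots\otimes\xi(i_j). \tag{2}$$
Let $\hat\Sigma_1$ be the symmetrized average of $\xi(v_1)\xi(v_2)^\top$ over the second part. Let the rows of $W_1=O_1$ be orthonormal eigenvectors for its $R$ largest eigenvalues.

**Reconstructing the latent space.** For $j=2,\dots,\lfloor s/2\rfloor$, take $R^6$ new records from the third part. Put $\hat b_j(\cdot)=(W_{j-1}\otimes W_1)\xi(\cdot)\in\mathbb R^{R^2}$, and let $\hat\Sigma_j$ be the symmetrized average of
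$$\mathbf 1\{S\ge2j\}\,\hat b_j(v_1,\dots,v_j)\,\hat b_j(v_{j+1},\dots,v_{2j})^\top .$$
Let the rows of $O_j$ be its top $R$ eigenvectors, and set $W_j=O_j(W_{j-1}\otimes W_1)$.

For a size $t$, let $h=\lfloor t/2\rfloor$. Put $U_t=W_h\otimes W_h$ if $t$ is even, and $U_t=W_h\otimes W_h\otimes W_1$ if $t$ is odd. For each stratum $c=(t,x)$, let $\hat a_c$ be the average of $\mathbf 1\{(S,X)=c\}\,U_t\xi(v_1,\dots,v_t)$ over one last batch of $R^6$ records.

**Decoding.** Propose a uniform stratum $c=(t,x)$ and $t$ independent nodes from $\nu$. Accept with probability $\langle\hat a_c,U_t\xi(i_1,\dots,i_t)\rangle/H$, clipped to $[0,1]$. After $\lceil2JH/\varepsilon\rceil$ rejections, output an arbitrary record.

Only the matrices $O_j$ are stored. The maps $W_j$ and $U_t$ are applied recursively, and only to product tensors. The running time is therefore polynomial in $m$, $n$ and $R$.

## 3 Theoretical Results

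We begin with the reduction to the latent space. An attribute may reveal $\lambda$ completely, so we need a condition on how much there is to reveal. Let $Y^-=(S,v_2,\dots,v_S,X)$ be the record with one node removed.

**Definition 1.** *For $N\ge1$, the model is $(N,\tau)$-compressible if at least one of the following holds.*

*(a) For some probability measure $Q$, the density of the law of $(\lambda,Y^-)$ with respect to $\mathrm{Law}(\lambda)\otimes Q$, evaluated at $(\lambda,Y^-)$, is at most $N$ with probability at least $1-\tau$. The density is taken to be infinite on the singular part.*

*(b) The range of $\lambda$ can be partitioned into at most $N$ measurable sets of $\ell_1$-diameter at most $\tau$.*

When $Q$ is the law of $Y^-$, condition (a) bounds a quantile of the information density by $\log N$. Condition (b) places no restriction on the attributes. For finite $\mathcal X$, Assumption 1 already implies (a) with $N=2J\kappa^{s-1}$ and $\tau=0$, as noted in Appendix A.

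**Theorem 1** (Pairwise embeddings are nearly sufficient). *Suppose that Assumption 1 holds, that the model is $(N,\tau)$-compressible, and that $2\sqrt{n/m}+\zeta\le\delta\le1$. With probability at least $1-e^{-n/2}$, the codes of Section 2.3 satisfy, simultaneously for every $G$,*
$$d_{\rm TV}(P_z,G)\ \le\ d_{\rm TV}\big(P,\mathrm{Dec}(G)\big)\ \le\ d_{\rm TV}(P_z,G)+Cs\big(\tau+\sqrt{N\delta}\big).$$

This is a counterpart of Lemma 1 of Ma et al. (2026) for estimated embeddings. The latent generator is judged against $P_z$, from which samples are available. No true latent law has to be recovered, so no term measures its recovery. The theorem is intended for fixed $s,\kappa,N,\delta$ and large $n$, where the code length stays bounded.

The next results allow $\kappa$ and $s$ to grow.

**Theorem 2** (Statistical sample complexity).

*(a) Suppose that Assumption 1 holds, $\mathcal X$ is finite and $\varepsilon\in(0,1)$. If*
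$$m\ge Js^2\varepsilon^{-4}\,n\kappa^{s-1}\log(Jn),$$
*then some generator has $\mathbb E\,d_{\rm TV}(P,\hat P)\le C\varepsilon+2\zeta$.*

*(b) Let $\kappa\ge2$ be an integer dividing $n$, with $s^2\kappa\le n$. For every generator, there is a model satisfying Assumption 1, with $S=s$, uniform $\mu$ and no attributes, for which*
$$\mathbb E\,d_{\rm TV}(P,\hat P)\ge1-4s\sqrt{\frac{m}{n\kappa^{s-1}}}-\frac3{\kappa^{s-1}}.$$

The generator in part (a) searches an exponentially large family. We next consider efficient generators.

**Theorem 3** (Polynomial-time generation). *Suppose that Assumption 1 holds and $\mathcal X$ is finite.*

*(a) Let $R$ be as in (1). If $\zeta\le\varepsilon/(sR^6)$ and*
$$m\ge4J^2s^3\varepsilon^{-4}\,n\kappa^{2s-2}\log n,$$
*then the generator of Section 2.4 runs in time polynomial in $m$ and has $\mathbb E\,d_{\rm TV}(P,\hat P)\le C\varepsilon$.*

*(b) If $\zeta\le1/s$ and $m\ge4s^2n\log n$, then a generator running in time polynomial in $m$, $J$ and $n^s$ has*
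$$\mathbb E\,d_{\rm TV}(P,\hat P)\le C\left(\frac{J\,n^{\lceil s/2\rceil}\kappa^{2\lfloor s/2\rfloor}}{m}\right)^{1/4}+\frac1n .$$

In part (a), the degree of the polynomial running time does not depend on $s$. The sample size is nearly linear in $n$, although the law being learned is a tensor of order $s$ and unbounded rank. The reason is that the matrix $\mathbb E\lambda\lambda^\top$ is positive semidefinite. No direction in which $\lambda$ varies can cancel out of it, so it also controls the higher orders (Lemma 2).

Part (a) pays $\kappa^{2s-2}$ where Theorem 2 pays $\kappa^{s-1}$. To study whether this is necessary, let $\kappa\ge2$ be an integer and draw $\kappa^{s-1}$ independent uniformly random $\kappa$-colorings of $[n]$. For an $s$-set $e$, let $M_e$ count the colorings in which $e$ is monochromatic. Given the colorings, we observe independent counts
$$Y_e\sim\mathrm{Poisson}\big(a(1+M_e)\big),\qquad a=\frac{m}{2\binom ns}. \tag{3}$$
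These counts form a sample of Poisson size, with overall mean $m$, from the law $P(e)\propto1+M_e$.

**Theorem 4** (Low-degree lower bound). *Let $n\ge2s$ and $D\ge1$, and suppose that*
$$\rho:=2sD^2m\,\max\left\{\frac{2s^2D}{n\kappa^{2s-2}},\ \Big(\frac{2s^2D}{n}\Big)^s\right\}<1 .$$
*Then for every $s$-set $e$ and every polynomial $F$ of degree at most $D$ in the counts (3),*
$$\mathbb E(F-M_e)^2\ge\mathrm{Var}(M_e)-\frac\rho{1-\rho},\qquad\text{where }\mathrm{Var}(M_e)=1-\kappa^{1-s}.$$

For small $\rho$, such polynomials barely improve on a constant guess. Any consistent generator does far better.

**Proposition 1.** *Fix $s$ and $\eta>0$, and let $m,n\to\infty$ with $2\le\kappa\le n^{1-\eta}$. With probability tending to one, the law $P(e)\propto1+M_e$ satisfies Assumption 1 with lift $2\kappa$ and $\max_i\mu_i\le2/n$. If a generator has expected error $o(1)$ on this random law from $\lfloor m/3\rfloor$ records, then $n^{s+1}$ of its draws give estimates of the $M_e$ from (3) with average mean squared error $o(1)$.*

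Theorem 4 is unconditional for polynomials. Such bounds are a standard form of evidence of computational hardness, but they do not rule out all polynomial-time algorithms.

## 4 Examples

### 4.1 Logistic-Linear and Deep Decoders

Let $U$ be any latent variable. Given $U$, let node $i$ be included with log-odds $\alpha_i+g_i(U)$, independently of the other nodes and of $X$. Assume $|g_i|\le B$, and condition on the size lying in $\{2,\dots,s\}$.

**Corollary 1.** *Suppose that either*

*(a) $\mathcal X$ is finite and the functions $g_i$ are otherwise arbitrary, or*

*(b) $\mathcal X$ is arbitrary and $g_i(U)=w_i^\top u$, where $u=u(U)$ and all $w_i$ lie in the ball of radius $\sqrt B$ in $\mathbb R^{k_0}$.*

*For every $\varepsilon>0$ there is a constant $c_0$, depending only on $\varepsilon,s,B$ and on $|\mathcal X|$ or $k_0$, with the following property. If $m\ge c_0n$ and $\max_ie^{\alpha_i}\le c_0^{-1}\sum_ie^{\alpha_i}$, then for a suitable $\delta$, Theorem 1 holds with codes of length at most $c_0$ and with its last term at most $\varepsilon$.*

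Case (a) covers neural decoders of any depth and latent dimension, provided that their outputs $g_i$ are bounded. Case (b) contains the ReLaSH model with bounded hyperlink sizes. It allows any number of attributes and any latent law on the ball.

### 4.2 Polynomial Lift

Fix $s\ge2$, a finite $\mathcal X$ and $\beta\in(0,1)$. Consider all models with lift $\kappa=n^\beta$ and $\max_i\mu_i\le2/n$. Memorization, meaning resampling the training records, needs $n^{s+o(1)}$ records in the worst case.

**Corollary 2.** *For every $\eta>0$, the following hold as $n\to\infty$.*

*(i) The minimax error tends to $0$ if $m\ge n^{1+(s-1)\beta+\eta}$, and to $1$ if $m\le n^{1+(s-1)\beta-\eta}$.*

*(ii) A polynomial-time generator has worst-case error $o(1)$ if $\beta<1/(6s+1)$ and $m\ge n^{1+2(s-1)\beta+\eta}$. For every $\beta$, the same is true if $m\ge n^{\lceil s/2\rceil+2\lfloor s/2\rfloor\beta+\eta}$.*

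*(iii) Suppose $m\le n^{\min\{1+2(s-1)\beta,\,s\}-\eta}$. In the model (3) with $\lfloor n^\beta/2\rfloor$ colors, which lies in the class with probability tending to one, every polynomial of degree at most $n^{\eta/(2s+4)}$ has mean squared error at least $1-o(1)$ for $M_e$.*

The efficient upper bound and the low-degree lower bound have the same exponent when $\beta<1/(6s+1)$. They also agree for $\beta\ge1/2$, where memorization attains the lower bound, and for all $\beta$ when $s=2$.

For every $s$, the value $\beta=1/2$ is a threshold. Below it, an efficient generator needs polynomially fewer records than memorization. From $\beta=1/2$ onward, such a saving remains statistically possible, but low-degree estimators cannot achieve it.

## 5 Conclusion

For hyperlinks of bounded size and lift, the escape from the ambient dimension does not depend on a correct low-dimensional likelihood. Node pairs determine a nearly sufficient embedding of any compressible model in which no node is too popular. With finitely many attribute values, the cost of an unknown decoder is governed by the lift. It is a factor $\kappa^{s-1}$ statistically. For small polynomial lift, an efficient generator pays the square of that factor, and the low-degree lower bound matches it.

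Two questions remain open. For $s\ge3$ and $1/(6s+1)\le\beta<1/2$, our computational bounds do not match. Our sample complexity bounds also require a finite attribute set. For continuous attributes, Theorem 1 leaves the remaining error to the latent generator.

# Appendix

Appendix A collects the published results we use and four lemmas. Appendix B proves the main results.

## A Additional Theoretical Results

**Fact 1** (Alon & Naor, 2006). A deterministic polynomial-time algorithm finds, for any matrix $\Delta$, sign vectors with $f^\top\Delta g\ge\|\Delta\|_\square/C$.

**Fact 2** (Grothendieck factorization; see Tropp, 2009). For every symmetric $\Delta$ there is a diagonal $W$ with $-W\preceq\Delta\preceq W$ and $\operatorname{tr}W\le2\|\Delta\|_\square$.

**Fact 3** (Matrix Bernstein inequality; Tropp, 2015). Let $\bar Z$ average $m$ independent copies of an $n\times n$ matrix $Z$. If $\|Z\|_2\le b$ and $\|\mathbb EZZ^\top\|_2,\|\mathbb EZ^\top Z\|_2\le\sigma^2$, then
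$$\mathbb E\|\bar Z-\mathbb EZ\|_2\le C\sqrt{\sigma^2\log(2n)/m}+Cb\log(2n)/m .$$

**Fact 4** (Yatracos's estimator; Devroye & Lugosi, 2001). For a finite family $\mathcal F$ of laws, there is an estimator such that, for every $P$,
$$\mathbb E\,d_{\rm TV}(P,\hat P)\le3\min_{F\in\mathcal F}d_{\rm TV}(P,F)+C\sqrt{\log(2|\mathcal F|)/m}.$$

Let $P^\circ$ be the law of a record when the nodes are not conditioned to be distinct. Given $(\lambda,S,X)$, a repetition has probability at most $\binom s2\max_i\lambda_i\le\zeta/2$. This remains true given one of the nodes. It follows that
$$P\le2P^\circ,\qquad d_{\rm TV}(P,P^\circ)\le\zeta/2, \tag{4}$$
and both statements also hold conditionally on $(\lambda,S,X)$. For finite $\mathcal X$, let $Q$ draw a uniform stratum and then independent nodes from $\mu$. Then (4) gives Definition 1(a) with $N=2J\kappa^{s-1}$ and $\tau=0$.

We will also use the following elementary fact. If a nonnegative function is within $\eta$ of a probability density in $L^1$, then its normalization is within $\eta$ of that density in total variation. The zero function may be normalized arbitrarily.

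**Lemma 1.** *In an $(N,\tau)$-compressible model, every measurable $h$ with values in $[-1,1]^n$ satisfies*
$$\mathbb E\langle\lambda,h(Y^-)\rangle\le\tau+\sqrt{N\gamma},\qquad\text{where }\gamma=\sup_y\mathbb E\langle\lambda,h(y)\rangle^2 .$$

*Proof.* In case (a), let $\mathcal A$ be the event that the density is at most $N$. Its complement contributes at most $\tau$. A change of measure gives $\mathbb E[\langle\lambda,h(Y^-)\rangle^2\mathbf 1_{\mathcal A}]\le N\gamma$, and the claim follows from Jensen's inequality.

In case (b), draw $\lambda'$ afresh from the law of $\lambda$ conditioned on the part containing $\lambda$. Replacing $\lambda$ by $\lambda'$ costs at most $\tau$. Given the part $\mathcal B$, the variables $\lambda'$ and $Y^-$ are independent. Hence
$$\mathbb E\langle\lambda',h(Y^-)\rangle^2=\sum_{\mathcal B}\int\mathbb E\big[\langle\lambda,h(y)\rangle^2\mathbf 1\{\lambda\in\mathcal B\}\big]\,\mathbb P(Y^-\in dy\mid\lambda\in\mathcal B)\le N\gamma .\qquad\square$$

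**Lemma 2.** *For random vectors $a$ and $b$, we have $\|\mathbb E[a\otimes b]\|^2\le\|\mathbb Eaa^\top\|_2\,\mathbb E\|b\|^2$.*

*Proof.* For a unit vector $w$ and a coordinate $b_l$, the Cauchy–Schwarz inequality gives $(\mathbb E[\langle w,a\rangle b_l])^2\le\|\mathbb Eaa^\top\|_2\,\mathbb Eb_l^2$. Maximize over $w$ and sum over $l$. $\square$

**Lemma 3.** *Let $\Sigma\succeq0$, and let the rows of $O$ be the top $R$ eigenvectors of a symmetric matrix $\hat\Sigma$. Then*
$$\|(I-O^\top O)\Sigma(I-O^\top O)\|_2\le\operatorname{tr}\Sigma/R+2\|\hat\Sigma-\Sigma\|_2 .$$

*Proof.* If $w$ is a unit vector with $Ow=0$, then $w^\top\hat\Sigma w$ is at most the $(R+1)$th largest eigenvalue of $\hat\Sigma$. By Weyl's inequality, this is at most $\operatorname{tr}\Sigma/R+\|\hat\Sigma-\Sigma\|_2$. Replacing $\hat\Sigma$ by $\Sigma$ in the quadratic form adds at most $\|\hat\Sigma-\Sigma\|_2$. $\square$

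**Lemma 4.** *Let $\zeta\le1/s$, and let $\nu$ in (2) be computed from $m_1\ge s^2n\log n$ records. Let $\mu'$ be the law of $v_1$ under $P$. With probability at least $1-1/n$, we have $\mu'\le4\nu$, and $\lambda\le\bar\kappa\nu$ almost surely.*

*Proof.* By the Chernoff bound, with probability at least $1-1/n$, all $i$ satisfy
$$\hat\mu_i\ge\mu_i'-\sqrt{\frac{4\mu_i'\log n}{m_1}}\ge\Big(1-\frac1s\Big)\mu_i'-\frac{s\log n}{m_1}\ge\Big(1-\frac1s\Big)\mu'_i-\frac1{sn}.$$
Thus $\nu\ge(1-1/s)^2\mu'\ge\mu'/4$. The repetition bound given $v_1$ shows that $\mu'\ge(1-\zeta/2)\mu\ge(1-1/s)\mu$. Therefore $\kappa\mu\le\bar\kappa\nu$. $\square$

## B Proofs of Main Results

### Proof of Theorem 1

*Step 1: sampling error.* Let $\pi$ be the law of $(v_1,v_2)$, and let $\pi^\circ=\mathbb E\lambda\lambda^\top$. Apply Hoeffding's inequality to each of the $4^n$ pairs of sign vectors. This gives $\|\hat\pi-\pi\|_\square\le2\sqrt{n/m}$, except with probability $4^ne^{-2n}\le e^{-n/2}$. By (4), $\|\pi-\pi^\circ\|_1\le\zeta$. So we may assume that
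$$\|\hat\pi-\pi^\circ\|_\square\le\delta,\qquad\text{and hence}\qquad\|\hat\mu-\mu\|_1\le\delta .$$
From now on the training data are fixed. For $f,g\in[-1,1]^n$, the vectors $(I-K)f$ and $(I-K)g$ lie in $[-2,2]^n$. Therefore
$$\big|f^\top\Delta g-\mathbb E\langle\lambda,(I-K)f\rangle\langle\lambda,(I-K)g\rangle\big|\le4\delta. \tag{5}$$

*Step 2: the algorithm stops by its test.* Define $K_\mu$ like $K$, with $\mu$ in place of $\hat\mu$. It is the orthogonal projection in $L^2(\mu)$ onto functions that are constant on cells. For each cell $\mathcal B$ of positive $\mu$-mass,
$$\mu(\mathcal B)\,\|\hat\mu(\cdot\mid\mathcal B)-\mu(\cdot\mid\mathcal B)\|_1\le2\sum_{i\in\mathcal B}|\hat\mu_i-\mu_i| .$$
Hence $\mathbb E|\langle\lambda,(K-K_\mu)f\rangle|\le2\delta$ for $f\in[-1,1]^n$. Replacing $K$ by $K_\mu$ thus changes the expectation in (5) by at most $8\delta$. In a round that does not stop,
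$$\mathbb E\langle\lambda,(I-K_\mu)f\rangle\langle\lambda,(I-K_\mu)g\rangle>13\delta-4\delta-8\delta=\delta. \tag{6}$$

Put $\ell=\lambda/\mu$ on the support of $\mu$, and let $\Phi=\mathbb E\|K_\mu\ell\|_{L^2(\mu)}^2$. Then $1\le\Phi\le\kappa$. Let $K'_\mu$ be the projection after the round. Since $K_\mu'f=f$,
$$|\langle\lambda,(I-K_\mu)f\rangle|=|\langle(K_\mu'-K_\mu)\ell,f\rangle_{L^2(\mu)}|\le\|(K_\mu'-K_\mu)\ell\|_{L^2(\mu)} ,$$
and the same holds for $g$. By (6) and Pythagoras's theorem, $\Phi$ increases by more than $\delta$.

There are therefore at most $(\kappa-1)/\delta<\lfloor\kappa/\delta\rfloor$ such rounds, and the algorithm stops with $\|\Delta\|_\square\le C\delta$. By (5), the final $K$ satisfies
$$\sup_{f\in[-1,1]^n}\mathbb E\langle\lambda,(I-K)f\rangle^2\le C\delta. \tag{7}$$

*Step 3: resampling one node.* Let $K_j$ be the Markov kernel on records that applies $K$ to the $j$th node, if there is one. Under $P^\circ$, the law of $v_1$ given $(\lambda,Y^-)$ is $\lambda$. So
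$$d_{\rm TV}(P^\circ,P^\circ K_1)=\sup_{|F|\le1}\mathbb E^\circ\big\langle\lambda,\tfrac12(I-K)F(\cdot,Y^-)\big\rangle\le\zeta+\tau+C\sqrt{N\delta},$$
by (4), Lemma 1 and (7). The nodes are exchangeable given the size, so the same bound holds for every $K_j$.

*Step 4: resampling all nodes.* We have $\mathrm{Dec}(P_z)=PK_1\cdots K_s$. Markov kernels contract total variation, and $\zeta\le\delta\le\sqrt{N\delta}$. Therefore
$$d_{\rm TV}(P,\mathrm{Dec}(P_z))\le\zeta+\sum_{j=1}^sd_{\rm TV}(P^\circ,P^\circ K_j)\le Cs(\tau+\sqrt{N\delta}).$$
The upper bound follows because $d_{\rm TV}(\mathrm{Dec}(P_z),\mathrm{Dec}(G))\le d_{\rm TV}(P_z,G)$. The lower bound follows because the embedding maps $P$ to $P_z$ and $\mathrm{Dec}(G)$ to $G$. $\square$

### Proof of Theorem 2

*Part (a).* Assumption 1 implies $s^2\kappa\le n$. Put $r=s+\lceil s^2n/\kappa\rceil$, so that $r\le2s^2n/\kappa$. A *clique law* is specified by a stratum $(t,x)$ and a list $(a_1,\dots,a_r)\in[n]^r$. It outputs $(t,a_{\varphi(1)},\dots,a_{\varphi(t)},x)$ for a uniformly random injection $\varphi:[t]\to[r]$.

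Draw $(\lambda,S,X)$, and then draw $a_1,\dots,a_r$ independently from $\lambda$. The resulting random clique law has mean $P^\circ$. We bound its second moment.

For this proof, let $\nu_i=(1-1/s)\mu_i+1/(sn)$ and $\kappa'=\kappa/(1-1/s)$. Then $\lambda\le\kappa'\nu$ and $\kappa'^s\le4\kappa^s$. Take as reference law a uniform stratum followed by independent nodes from $\nu$. The squared $L^2$ norm of the density of a clique law is
$$J\,\mathbb E_{\varphi,\varphi'}\prod_{j=1}^t\frac{\mathbf 1\{a_{\varphi(j)}=a_{\varphi'(j)}\}}{\nu(a_{\varphi(j)})},$$
where $\varphi$ and $\varphi'$ are independent.

The arcs $\varphi(j)\to\varphi'(j)$ form disjoint directed paths and cycles, including loops. After averaging over the $a_i$, a path with $l$ arcs contributes $\sum_i\lambda_i^{l+1}/\nu_i^l\le\kappa'^l$. A cycle with $l$ arcs contributes
$$\sum_i\lambda_i^l/\nu_i^l\le\kappa'^{l-1}sn\le\kappa'^l\,sn/\kappa .$$
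Fix $\varphi$ and reveal $\varphi'(1),\varphi'(2),\dots$ in turn. At each step only one value closes a cycle, so this happens with probability at most $1/(r-s)$. The expected squared norm is therefore at most
$$J\kappa'^s\Big(1+\frac{sn}{\kappa(r-s)}\Big)^s\le11J\kappa^s .$$

The average of $L=\lceil J\kappa^s/\varepsilon^2\rceil$ independent random clique laws thus has expected $L^1$ distance at most $\sqrt{11}\,\varepsilon$ from $P^\circ$. Let $\mathcal F$ be the family of all averages of $L$ clique laws. It does not depend on the unknown model, and by (4) it contains a law within $2\varepsilon+\zeta/2$ of $P$. Moreover,
$$\log|\mathcal F|\le Lr\log(Jn)\le4Js^2\varepsilon^{-2}n\kappa^{s-1}\log(Jn)\le4\varepsilon^2m .$$
Fact 4 completes the proof.

*Part (b).* Draw $L$ independent uniform partitions of $[n]$ into $\kappa$ labeled blocks of size $b=n/\kappa$. A record chooses a uniform partition, a uniform block, and a uniform $s$-subset of that block. Then $\mu$ is uniform and the lift is $\kappa$.

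Reveal to the generator the index of the partition and the block label used by each training record. Let $\mathcal O_l$ be the set of nodes seen in records from partition $l$, so that $\sum_l|\mathcal O_l|\le sm$. Let $\mathcal A$ contain each $s$-set that, for some $l$ with $|\mathcal O_l|\le n/s$, avoids $\mathcal O_l$ and lies in a block of partition $l$.

A new record from partition $l$ belongs to $\mathcal A$ with probability at least $1-s|\mathcal O_l|/n$. This bound is trivially true when $|\mathcal O_l|>n/s$. Hence $P(\mathcal A)\ge1-s^2m/(nL)$.

Given the revealed data, each partition is uniform among those consistent with the data. Suppose that $|\mathcal O_l|\le n/s$, and put $n'=n-|\mathcal O_l|\ge b$. A fixed $s$-set avoiding $\mathcal O_l$ lies in one block with posterior probability at most
$$\prod_{j=1}^{s-1}\frac{b-j}{n'-j}\le\Big(\frac b{n'}\Big)^{s-1}\le3\kappa^{1-s}.$$
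So $\mathbb E\hat P(\mathcal A)\le3L\kappa^{1-s}$, and the Bayes risk is at least $1-s^2m/(nL)-3L\kappa^{1-s}$. Take $L=\lceil s\sqrt{m\kappa^{s-1}/n}\,\rceil$. $\square$

### Proof of Theorem 3(a)

Since $\zeta\ge1/n$, the hypothesis gives $n\ge sR^6/\varepsilon$. The third part of the sample therefore contains all the required batches, and the running time is polynomial in $m$.

By (4), we may treat those batches, which hold at most $sR^6$ records, as drawn from $P^\circ$. This changes the expected error by at most $\varepsilon$. We also condition on $\nu$ and assume the conclusion of Lemma 4, at a further cost of $1/n\le\varepsilon$.

Let $\theta_i=\lambda_i/\sqrt{\nu_i}$. For a node $v$ drawn from $\lambda$,
$$\mathbb E[\xi(v)\mid\lambda]=\theta,\qquad\|\theta\|^2\le\bar\kappa,\qquad\mathbb E[\xi(v)\xi(v)^\top\mid\lambda]\preceq\bar\kappa I. \tag{8}$$
All the maps $O_j$, $W_j$ and $U_t$ have orthonormal rows. Put $b_1=\theta$, and put $b_j=(W_{j-1}\otimes W_1)\theta^{\otimes j}$ for $j\ge2$. With the estimated maps held fixed, define
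$$\Sigma_j=\mathbb E\big[\mathbf 1\{S\ge2j\}b_jb_j^\top\big],\qquad r_j=\|(I-O_j^\top O_j)\Sigma_j(I-O_j^\top O_j)\|_2 .$$
Then $\operatorname{tr}\Sigma_j\le\bar\kappa^j$.

*Step 1: $\mathbb Er_j\le C\bar\kappa^j/R$ for every $j$.* For $j=1$, let $Z=\xi(v_1)\xi(v_2)^\top$ under $P$. Since $\nu_i\ge1/(sn)$ and $\mu'\le4\nu$, we have $\|Z\|_2\le sn$, and both $\mathbb EZZ^\top$ and $\mathbb EZ^\top Z$ are at most $4snI$. The second part has at least $s(R/\kappa)^2n\log n/4$ records, and $R\ge\kappa$. Fact 3 gives
$$\mathbb E\|\hat\Sigma_1-\mathbb EZ\|_2\le C\kappa/R .$$
Let $\pi$ and $\pi^\circ$ be as in the proof of Theorem 1. By (4), $|\pi_{il}-\pi^\circ_{il}|\le\pi^\circ_{il}\le\bar\kappa^2\nu_i\nu_l$. So the bias satisfies
$$\|\mathbb EZ-\Sigma_1\|_F^2=\sum_{i,l}\frac{(\pi_{il}-\pi_{il}^\circ)^2}{\nu_i\nu_l}\le\bar\kappa^2\zeta\le\frac{\bar\kappa^2}{R^2}.$$

For $j\ge2$, condition on the earlier batches. Under $P^\circ$, the two factors $\hat b_j$ in a record are conditionally independent with mean $b_j$. By (8), each has conditional mean squared norm at most $R^2\bar\kappa^j$. Thus $\hat\Sigma_j$ is unbiased, and
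$$\mathbb E\|\hat\Sigma_j-\Sigma_j\|_F\le\frac{R^2\bar\kappa^j}{\sqrt{R^6}}=\frac{\bar\kappa^j}R .$$
Lemma 3 now proves the claim in both cases.

*Step 2: projection error.* For a stratum $c=(t,x)$, let $\mathbf 1_c$ be its indicator and $p_c$ its probability. Put $T_c=\mathbb E[\mathbf 1_c\theta^{\otimes t}]$.

The map $U_t$ is a composition of at most $2s$ maps, each of which applies some $O_j$ with $2j\le t$ to one tensor factor. First $O_1$ acts on each of the $t$ factors. Then $O_2,\dots,O_{\lfloor t/2\rfloor}$ act within each half.

Just before $O_j$ is applied, the tensor has the form $\mathbb E[\mathbf 1_c\,b_j\otimes b']$, up to the order of its factors, with $\|b'\|^2\le\bar\kappa^{t-j}$. Applying $O_j$ lowers the squared norm by
$$\Big\|\mathbb E\big[\mathbf 1\{S\ge2j\}(I-O_j^\top O_j)b_j\otimes\mathbf 1_cb'\big]\Big\|^2\le r_j\,p_c\,\bar\kappa^{t-j},$$
where the inequality is Lemma 2. Summing these decrements and using Step 1,
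$$\mathbb E\|T_c-U_t^\top U_tT_c\|^2=\mathbb E\big[\|T_c\|^2-\|U_tT_c\|^2\big]\le CsHp_c/R .$$

*Step 3: estimation error.* The vector $\hat a_c$ is unbiased for $U_tT_c$ and has dimension at most $R^3$. By (8), its mean squared error is at most $p_cR^3H/R^6$. So $\hat T_c=U_t^\top\hat a_c$ satisfies
$$\sum_c\mathbb E\|\hat T_c-T_c\|\le C\sum_c\sqrt{sHp_c/R}\le C\sqrt{JsH/R}\le C\varepsilon. \tag{9}$$

*Step 4: decoding.* On stratum $c$, the density of $P^\circ$ with respect to $\nu^{\otimes t}$ is $\langle T_c,\xi(\cdot)\rangle$. It takes values in $[0,H]$. The map $T\mapsto\langle T,\xi(\cdot)\rangle$ is an isometry into $L^2(\nu^{\otimes t})$.

Let $\eta$ be the total $L^1$ error of the functions $\langle\hat T_c,\xi(\cdot)\rangle$ after clipping to $[0,H]$. Clipping cannot increase the error, so $\mathbb E\eta\le C\varepsilon$ by (9). An accepted proposal follows the normalized clipped density. If $\eta\le1/2$, each proposal is accepted with probability at least $1/(2JH)$, so all proposals fail with probability at most $e^{-1/\varepsilon}\le\varepsilon$. In every case,
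$$d_{\rm TV}(P,\hat P)\le2\eta+\varepsilon+\zeta/2 .\qquad\square$$

### Proof of Theorem 3(b)

Compute $\nu$ from a third of the sample and assume the conclusion of Lemma 4, at a cost of $1/n$. Let $m'\ge m/2$ be the number of remaining records.

The *slice* $y$ of a record consists of $(S,X)$, together with $v_S$ if $S$ is odd. Fix a slice of size $t$, and let $h=\lfloor t/2\rfloor$. View the conditional law of $(v_1,\dots,v_{2h})$ as a symmetric matrix $\pi_y$ indexed by $[n]^h$. Let $\mathsf Z$ be the operator that sets to zero the entries corresponding to a record with a repeated node. Then
$$\pi_y=\mathsf Z(A),\qquad A=\mathbb E\big[\omega\,\lambda^{\otimes h}(\lambda^{\otimes h})^\top\mid y\big]\succeq0,$$
where $\omega\le2$ is the reciprocal of the probability of no repetition given $(\lambda,y)$. With $\Lambda=\operatorname{diag}(\nu^{\otimes h})$, we have $\operatorname{tr}(\Lambda^{-1}A)\le2\bar\kappa^h\le16\kappa^h$.

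Suppose that $m_y\ge1$ records fall in the slice, and let $\hat\pi_y$ be their symmetrized empirical law. Put $\delta_y=\|\hat\pi_y-\pi_y\|_\square$. The maximal form of Hoeffding's inequality gives $\mathbb E[\delta_y\mid m_y]\le2\sqrt{n^h/m_y}$.

Let $(\hat A,\hat W)$ minimize $\operatorname{tr}W$ over diagonal $W$ and $A'\succeq0$, subject to
$$\operatorname{tr}(\Lambda^{-1}A')\le16\kappa^h,\qquad-W\preceq\hat\pi_y-\mathsf Z(A')\preceq W .$$
This is a semidefinite program. By Fact 2, the matrix $A$ is feasible with some $W$ of trace at most $2\delta_y$. Hence $\pm\mathsf Z(\hat A-A)\preceq W'$ for a diagonal $W'$ of trace at most $4\delta_y$.

If $\delta_y=0$, then $\mathsf Z(\hat A)=\pi_y$. Otherwise put
$$\Omega=\Lambda+W'/(4\delta_y),\qquad\Gamma=\Omega^{-1/2}(\hat A-A)\Omega^{-1/2}.$$
Then $\operatorname{tr}\Omega\le2$ and $\|\mathsf Z(\Gamma)\|_2\le4\delta_y$. The matrix $\Gamma$ is a difference of two positive semidefinite matrices, each of trace at most $16\kappa^h$. Therefore
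$$\|\mathsf Z(\Gamma)\|_F^2=\langle\mathsf Z(\Gamma),\Gamma\rangle\le128\,\delta_y\kappa^h .$$
By the Cauchy–Schwarz inequality,
$$\|\mathsf Z(\hat A)-\pi_y\|_1\le\operatorname{tr}\Omega\cdot\|\mathsf Z(\Gamma)\|_F\le C\sqrt{\delta_y\kappa^h}.$$

The generator draws a slice from its empirical law. It then draws the remaining nodes from the normalized entrywise positive part of $\mathsf Z(\hat A)$. There are at most $Jn$ slices, so the first draw contributes expected error at most $\sqrt{Jn/m'}$. By Jensen's inequality, the second contributes at most
$$C\,\mathbb E\sum_{y:\,m_y\ge1}\frac{m_y}{m'}\Big(\frac{\kappa^{2h}n^h}{m_y}\Big)^{1/4}\le C\Big(\frac1{m'}\sum_y\kappa^{2h}n^h\Big)^{1/4},$$
where $h$ depends on $y$. A stratum of size $t$ has $n^{t-2h}$ slices, so the last sum is at most $Jn^{\lceil s/2\rceil}\kappa^{2\lfloor s/2\rfloor}$. The first contribution is absorbed whenever the claimed bound is below one. $\square$

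### Proof of Theorem 4

*Step 1: reduction to cumulants.* Call the target set $e_0$. Write $Y=Y^0+Y^1$, where the $Y_e^0$ are independent $\mathrm{Poisson}(a)$ variables, independent of the colorings and of $Y^1$, and $Y_e^1\sim\mathrm{Poisson}(aM_e)$.

Define the Charlier polynomials $q_k$ by $\sum_kq_k(y)w^k/k!=(1+w/a)^ye^{-w}$. For $\Upsilon\sim\mathrm{Poisson}(a)$, this generating function gives
$$\mathbb E\,q_k(\Upsilon)q_l(\Upsilon)=\mathbf 1\{k=l\}\,k!/a^k,\qquad\mathbb E\,q_k(\Upsilon)(1+u)^\Upsilon=u^k\,\mathbb E(1+u)^\Upsilon .$$

For a multi-index $\alpha=(\alpha_e)$, let $\chi_\alpha$ be the joint cumulant of $M_{e_0}$ and $\alpha_e$ copies of each $M_e$. Put
$$\Psi=\sum_{1\le|\alpha|\le D}\frac{a^{|\alpha|}\chi_\alpha}{\alpha!}\prod_eq_{\alpha_e}(Y_e^0),\qquad F_u=\prod_e(1+u_e)^{Y_e}.$$
By the definition of cumulants, as power series in $u$,
$$\frac{\mathbb E[(M_{e_0}-1)F_u]}{\mathbb EF_u}=\frac{\mathbb E[(M_{e_0}-1)\exp(a\langle u,M\rangle)]}{\mathbb E\exp(a\langle u,M\rangle)}=\sum_{|\alpha|\ge1}\frac{a^{|\alpha|}\chi_\alpha}{\alpha!}u^\alpha .$$
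The ratio $\mathbb E[\Psi F_u]/\mathbb EF_u$ is the same series truncated at degree $D$.

The coefficient of $u^\alpha$ in $F_u$ is $\prod_e\binom{Y_e}{\alpha_e}$. These coefficients with $|\alpha|\le D$ span the polynomials of degree at most $D$. So $\mathbb E[(M_{e_0}-1)F]=\mathbb E[\Psi F]$ for every such polynomial $F$. Applying this to $F-1$ gives
$$\mathbb E(F-M_{e_0})^2=\mathrm{Var}(M_{e_0})+\mathbb E(F-1-\Psi)^2-\mathbb E\Psi^2\ge\mathrm{Var}(M_{e_0})-\mathbb E\Psi^2 .$$
By orthogonality,
$$\mathbb E\Psi^2=\sum_{k=1}^D\frac{a^k}{k!}\sum_{e_1,\dots,e_k}\mathrm{cum}(M_{e_0},\dots,M_{e_k})^2. \tag{10}$$

*Step 2: bounding one cumulant.* The cumulant vanishes unless $e_0,\dots,e_k$ form a connected hypergraph. Suppose that they do, and that they cover $v$ nodes. The colorings are independent, so the cumulant is $\kappa^{s-1}$ times the cumulant of the monochromaticity indicators for one coloring.

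In one coloring, all sets of a subfamily are monochromatic with probability $\kappa^{-d}$, where $d$ is the number of nodes they cover minus their number of components. Over the parts of any partition of the family, the values of $d$ sum to at least $v-1$, because spanning forests of the parts together connect all $v$ nodes. Every product of moments in the moment–cumulant formula is therefore at most $\kappa^{1-v}$.

The coefficients in that formula have absolute sum $\sum_{\mathcal P}(|\mathcal P|-1)!$, taken over partitions $\mathcal P$ of $\{0,\dots,k\}$. This counts the ordered partitions whose first block contains $0$. Each of them arises by ordering $1,\dots,k$ after $0$ and cutting at some of the $k$ gaps, so there are at most $2^kk!$. Hence
$$|\mathrm{cum}(M_{e_0},\dots,M_{e_k})|\le2^kk!\,\kappa^{-(v-s)}.$$

*Step 3: summation.* At the cost of a factor $k!$, we may restrict to sequences in which each $e_i$ meets the union of its predecessors. That union has at most $sD$ nodes. If $e_i$ has $j\ge1$ old nodes, there are at most $(sD)^j\binom n{s-j}$ choices for it, and it multiplies $\kappa^{-2(v-s)}$ by $\kappa^{-2(s-j)}$.

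Since $\binom n{s-j}/\binom ns\le(2s/n)^j$, each step contributes at most
$$a\sum_{j=1}^s(sD)^j\binom n{s-j}\kappa^{-2(s-j)}\le\frac m2\sum_{j=1}^s\Big(\frac{2s^2D}n\Big)^j\kappa^{-2(s-j)}\le\frac{\rho}{4D^2}.$$
The last inequality holds because the largest term of a geometric sum is its first or its last. The $k$th term of (10) is thus at most $4^k(k!)^2(\rho/4D^2)^k\le\rho^k$, and $\mathbb E\Psi^2\le\rho/(1-\rho)$.

Finally, $M_{e_0}$ is $\mathrm{Binomial}(\kappa^{s-1},\kappa^{1-s})$, so it has mean $1$ and variance $1-\kappa^{1-s}$. $\square$

### Proof of Proposition 1

The law arises by taking $\lambda$ uniform on a random set $\mathcal B$. This set is either $[n]$ or a color class of one of the colorings, chosen with probability proportional to $\binom{|\mathcal B|}s$.

By the Chernoff bound, with probability tending to one, all $\kappa^s$ color classes have size $(1+o(1))n/\kappa$. On this event, $\mu_i=(1+o(1))/n$ and $\lambda_i\le(1+o(1))\kappa/n$ uniformly in $i$. This proves the first claim. On the same event, the average $\bar M$ of the $M_e$ is $1+o(1)$. Since $\bar M\ge0$ and $\mathbb E\bar M=1$, we get $\mathbb E|\bar M-1|\to0$.

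The counts (3) contain at least $m/3$ records with probability tending to one. Train the generator on a random subsample of size $\lfloor m/3\rfloor$, and let $\tilde P$ be the empirical law of $n^{s+1}$ draws from it. Then $\mathbb E\sum_e|\tilde P(e)-P(e)|\to0$.

Put $\tilde M_e=2\binom ns\tilde P(e)-1$. The average of $|\tilde M_e-M_e|$ is at most $2\sum_e|\tilde P(e)-P(e)|+|\bar M-1|$, so its expectation tends to zero. If $\hat M_e$ is $\tilde M_e$ clipped to $[0,b]$, then
$$(\hat M_e-M_e)^2\le2b\,|\tilde M_e-M_e|+2M_e^3/b .$$
Since $\mathbb EM_e^3\le5$, the claim follows by letting $b\to\infty$ slowly. $\square$

### Proofs of the corollaries

For Corollary 1, we have $\lambda_i\propto e^{\alpha_i+g_i(U)}$. The lift bound therefore holds with $\kappa=e^{4B}$, and $\mu_i\le e^{2B}e^{\alpha_i}/\sum_le^{\alpha_l}$.

In case (a), take $N=2J\kappa^{s-1}$ and $\tau=0$. In case (b), the derivative of $\lambda$ along a unit direction $d$ has $\ell_1$ norm $\sum_i\lambda_i|w_i^\top d-\sum_l\lambda_lw_l^\top d|\le\sqrt B$. A volume bound for the ball then gives Definition 1(b) with $N=(1+4B/\tau)^{k_0}$, for every $\tau>0$. Choose $\tau$, and then $\delta$, so that $Cs(\tau+\sqrt{N\delta})\le\varepsilon$. For large $c_0$, we have $2\sqrt{n/m}+\zeta\le\delta$ and $2\kappa/\delta\le c_0$.

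For Corollary 2, note that $\zeta=O(n^{\beta-1})$, and take $\varepsilon=1/\log n$.

Part (i) follows from Theorem 2. For the lower bound, use the lift $\lfloor n^\beta\rfloor$ on the largest number of nodes divisible by it, which is at least $n/2$.

Part (ii) follows from Theorem 3, because $\zeta R^6=n^{(6s+1)\beta-1+o(1)}$.

Part (iii) follows from Proposition 1 and Theorem 4, because $\rho=O(D^{s+2}n^{-\eta})=O(n^{-\eta/2})$. $\square$
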